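# The Noise Floor of AGAM: Sharp Stationarity Bounds and Fixed-Batch Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment-Gated Momentum (AGAM) scales stored momentum according to the cosine between the current gradient and the proposed update. The gate and the gradient use the same mini-batch, so the step is biased. The existing stationarity bound accordingly has a noise floor, of order $\sigma^2/(1-\beta)^3$ for AGAM-SGD and $\kappa^2\sigma^2/(1-\beta)$ for AGAM-Adam. Here $\sigma^2$ is the gradient variance and $\kappa$ is the ratio of the preconditioner's spectral bounds. Under the same assumptions, and for a wider range of step sizes, we reduce these floors to $\beta^2\sqrt{1-\beta}\,\sigma^2$ and $\kappa\sigma^2$. We prove **matching lower bounds**, for every $\beta$ in the first case and for $\beta\ge 1/2$ in the second. We then show that AGAM-SGD has **no floor** under Gaussian noise of arbitrary covariance, or more generally under unconditional log-concave noise. With fixed momentum and batch size, it converges at rate $\mathcal O(T^{-1/2})$, with a leading constant independent of $\beta$ and the dimension. AGAM-Adam, in contrast, can diverge under Gaussian noise at $\beta=0.9$.

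## 1 Introduction

Several recent optimizers compare the momentum with the newest gradient and modify the step when the two disagree. AGAM (AlSuwaidi et al., 2026) does so with one cosine gate per parameter tensor, and its authors report gains on vision and language tasks. Since the gate is a nonlinear function of the gradient noise, an unbiased oracle no longer produces an unbiased step.

The convergence guarantee for AGAM, Theorem D.6 of that work, bounds the average squared gradient by an $\mathcal O(1/T)$ term plus a multiple of the variance. For AGAM-SGD at $\beta=0.9$ the multiple is $13{,}200$, and it diverges as $\beta\to1$. The authors also exhibit a bias at frozen parameters, and point out that this does not establish nonconvergence. It has therefore remained open whether the floor is real, how large it is, and when AGAM converges at a fixed batch size.

**Our approach.** The earlier proof treats the gate as an arbitrary number in $[0,1]$. We use two properties of the cosine. First, a gate cannot remain closed while the momentum tracks the true gradient, because unbiased samples must sometimes agree with that gradient. Second, reversing the sign of one coordinate changes the gate by a controlled amount. For sign-symmetric log-concave noise, this implies that the gated step retains half of the mean descent of heavy ball.

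**Our key contributions:**

- **Upper bounds:** We improve the noise term, the optimization term and the step-size range of the stationarity bound for both optimizers (Theorem 4.1). For AGAM-SGD at $\beta=0.9$, the multiple $13{,}200$ becomes $0.79$.
- **Lower bounds:** The new floors are optimal up to absolute constants, even for convex objectives with bounded i.i.d. noise. Decaying the learning rate does not remove them (Theorem 4.2).
- **Convergence:** AGAM-SGD attains the rate of ungated momentum under unconditional log-concave noise (Theorem 4.5). This fails for AGAM-Adam, and it fails if the noise is only assumed symmetric (Proposition 4.6).

Table 1: Worst-case noise floors, up to absolute constants.

| Optimizer and noise | Previous upper bound | This work |
|---|---|---|
| AGAM-SGD, bounded variance | $\sigma^2/(1-\beta)^3$ | $\beta^2\sqrt{1-\beta}\,\sigma^2$, tight |
| AGAM-Adam, bounded variance | $\kappa^2\sigma^2/(1-\beta)$ | $\kappa\sigma^2$, tight for $\beta\ge\frac12$, $\kappa\ge2$ |
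| AGAM-SGD, Assumption 4 | $\sigma^2/(1-\beta)^3$ | $0$ |

## 2 Related Work

### 2.1 Momentum and Adaptive Methods

Stochastic heavy ball with fixed momentum achieves an $\mathcal O(T^{-1/2})$ average squared gradient under bounded variance (Liu et al., 2020). AGAM is a form of quasi-hyperbolic momentum (Ma & Yarats, 2019), but the analysis of that family by Gitman et al. (2019) needs mixing weights chosen in advance. For Adam, Reddi et al. (2018) obtain nonconvergence from rare large gradients, a device that our lower bounds also use. Dereich et al. (2025) show that noise symmetry decides whether Adam reaches the minimizer of a class of quadratic problems. For AGAM, symmetry turns out to be insufficient.

### 2.2 Alignment-Aware Methods

The closest result is the theorem of AlSuwaidi et al. (2026), recalled in Section 3.3. We know of no other convergence bound for AGAM. Chang & Yuan (2025) give a failure example for Cautious Adam and analyze their MGUP rule with $\beta_{1,t}=1-t^{-1/2}$ or $\beta_2=1-1/T$. Topollai & Choromanska (2025) obtain exact convergence of Adaptive Memory with a shrinking momentum cap, and a neighborhood with a fixed cap. Joo et al. (2026) analyze Magma in a form where alignment rescales a plain stochastic gradient. Our results keep the momentum coefficients fixed and leave the update rule unchanged.

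### 2.3 Proof Techniques

Following AlSuwaidi et al., we control the tracking error of the stored moment. Comparing an iteration with a copy frozen at an earlier time is standard in stochastic approximation (Benveniste et al., 1990; Bhandari et al., 2018). Our update is discontinuous, so we combine that comparison with the small-ball estimate of Latała (1999).

## 3 Setting: Alignment-Gated Momentum

The parameters are partitioned into tensors and follow $\theta_{t+1}=\theta_t-\eta u_t$ from a deterministic $\theta_1$. Fix $\beta\in(0,1)$ and write $\delta=1-\beta$. Moments start at zero and there is no weight decay. The rules below apply to each tensor separately. Cosines are exact, and the gate takes a fixed value in $[0,1]$ when an argument of the cosine vanishes.

### 3.1 AGAM-SGD

$$m_t=\beta m_{t-1}+g_t,\qquad \gamma_t=\frac{1+\cos(g_t,m_t)}2,\qquad u_t=g_t+\gamma_t\beta m_{t-1}=(1-\gamma_t)g_t+\gamma_tm_t .$$

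### 3.2 AGAM-Adam

Let $\hat m_t,\hat v_t$ be Adam's bias-corrected moments, with coefficients $\beta$ and $\beta_2$. Put $H_t=\operatorname{diag}(\sqrt{\hat v_t}+\epsilon)^{-1}$. Then

$$\gamma_t=\frac{1+\cos(g_t,H_t\hat m_t)}2,\qquad \nu_t=\frac{\gamma_t(1-\beta^t)}{1-\gamma_t\beta^t},\qquad d_t=(1-\nu_t)g_t+\nu_t\hat m_t,\qquad u_t=H_td_t .$$

### 3.3 Oracle Model and the Previous Bound

Let $F_t=\nabla f(\theta_t)$, and let $\mathbb E_{t-1}$ condition on the history before $g_t$ is drawn.

**Assumption 1** (Smoothness). *The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(\theta_1)-\inf f$ is finite.*

**Assumption 2** (Bounded variance). *We have $g_t=F_t+\xi_t$, with $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^2\le\sigma_t^2$ for deterministic $\sigma_t$.*

**Assumption 3** (Spectral bounds, for AGAM-Adam). *Almost surely $h_-I\preceq H_t\preceq h_+I$, for constants $0<h_-\le h_+$. We write $\kappa=h_+/h_-$.*

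Define $\mathcal G_T=T^{-1}\sum_{t\le T}\mathbb E\|F_t\|^2$ and $\bar\sigma^2=T^{-1}\sum_{t\le T}\sigma_t^2$. Under these assumptions, AlSuwaidi et al. prove

$$\mathcal G_T\le\frac{8\Delta}{\eta h_-T}+\frac{12\kappa^2\,\mathbb E\|e_1\|^2}{\delta T}+12\kappa^2\Big(1+\frac1\delta\Big)\bar\sigma^2\quad\text{for}\quad \eta\le\frac{1}{L\kappa h_+}\min\Big\{\frac14,\frac{\delta}{\sqrt{24}\,\beta}\Big\}.\tag{1}$$

Here $e_1$ is the initial tracking error. For AGAM-SGD, one sets $h_-=1$ and $h_+=1/\delta$.

## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 4.1 Stationarity under Bounded Variance

**Theorem 4.1** (Stationarity bounds). *Let Assumptions 1 and 2 hold.*

*(a) For $\eta\le\delta^2/(4L)$, AGAM-SGD satisfies both*

$$\mathcal G_T\le\frac{3\Delta}{\eta T}+\Big(3\beta^2+\frac{2L\eta}{\delta}\Big)\bar\sigma^2\tag{2}$$

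*and*

$$\mathcal G_T\le\frac{5\delta\Delta}{\eta T}+4\delta\bar\sigma^2+\bar\sigma\sqrt{\frac{3\delta\Delta}{\eta T}+\frac32\delta\bar\sigma^2}.\tag{3}$$

*(b) Under Assumption 3, for $\eta\le\delta/(2Lh_+)$, AGAM-Adam satisfies*

$$\mathcal G_T\le\frac{2\Delta}{\eta h_-T}+3.2\,\kappa\bar\sigma^2.\tag{4}$$

Appendix A contains the proof. Bounds (2) and (4) cover every step size allowed in (1) and improve it term by term. Like (1), they hold for arbitrary gates in $[0,1]$. Bound (3) uses the cosine, and shows that the floor of AGAM-SGD vanishes as $\beta\to1$.

### 4.2 Matching Lower Bounds

**Theorem 4.2** (Nonconvergence). *Fix $L,\sigma,\eta_0>0$. In each case below there are a convex $L$-smooth $f\ge0$, an initial point, and bounded i.i.d. additive noise of mean zero and variance at most $\sigma^2$ with the following property. For every nonincreasing sequence of step sizes in $(0,\eta_0]$, the stated inequality holds with probability at least $1/2$.*

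*(a) For AGAM-SGD with any $\beta\in(0,1)$, in dimension one,*

$$\inf_t\|F_t\|^2\ge c\beta^2\sqrt\delta\,\sigma^2 .$$

*(b) For AGAM-Adam with any $\beta\ge1/2$, $\beta_2\in[0,1)$, $\kappa\ge2$ and $0<\epsilon^2\le c\sigma^2/\kappa$, with two tensors,*

$$\inf_t\|F_t\|^2\ge c\kappa\sigma^2 .$$

*In (b), Assumption 3 holds with $h_+=1/\epsilon$ and $h_-=1/(\kappa\epsilon)$. In both cases, for a constant step size, $f(\theta_t)\to\infty$ on the same event.*

The constructions are in Appendix C. Define the *worst-case floor* as the supremum of $\limsup_{\eta\to0}\limsup_{T\to\infty}\mathcal G_T$ over the instances that satisfy the assumptions with $\sigma_t=\sigma$.

**Corollary 4.3** (Sharp floors). *The worst-case floor of AGAM-SGD is $\Theta(\beta^2\sqrt{1-\beta}\,\sigma^2)$, uniformly over $\beta\in(0,1)$. In the range of Theorem 4.2(b), that of AGAM-Adam is $\Theta(\kappa\sigma^2)$.*

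*Proof.* For AGAM-SGD, use (2) if $\delta\ge1/4$ and (3) otherwise. Either gives a floor of at most $6\beta^2\sqrt\delta\,\sigma^2$. The remaining claims are (4) and Theorem 4.2. □

### 4.3 Convergence at a Fixed Batch Size

A law is *unconditional* in an orthonormal basis if negating any one coordinate preserves it. Log-concave laws may be supported on a subspace.

**Assumption 4** (Unconditional log-concave noise). *We have $g_t=G(\theta_t,\zeta_t)$ with i.i.d. samples $\zeta_t$. For all $x,y$,*

$$\mathbb EG(x,\zeta)=\nabla f(x),\qquad \mathbb E\|G(x,\zeta)-\nabla f(x)\|^2\le\sigma^2,\qquad \mathbb E\|G(x,\zeta)-G(y,\zeta)\|^2\le L^2\|x-y\|^2 .$$

*On each tensor, $G(x,\zeta)-\nabla f(x)$ is log-concave and unconditional in some orthonormal basis. The basis may depend on $x$.*

Every centered Gaussian is unconditional in its eigenbasis. The assumption thus covers the noise $\Sigma(x)\zeta$, with $\zeta\sim\mathcal N(0,I)$ and $\Sigma$ bounded and Lipschitz in Frobenius norm. The covariance may be singular, and tensors may be correlated. It also covers additive noise that is uniform on a box or an ellipsoid.

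The main ingredient is a descent certificate for the true gradient at frozen parameters.

**Lemma 4.4** (Mean descent certificate). *On one tensor, let $g^0,\dots,g^j$ be i.i.d. with mean $\mu$, and let $g^0-\mu$ be log-concave and unconditional. Put*

$$g=g^0,\qquad w=\sum_{l=1}^j\beta^lg^l,\qquad \lambda=\sum_{l=1}^j\beta^l,\qquad u=g+\frac{1+\cos(g,g+w)}2\,w .$$

*Then $\langle\mu,\mathbb Eu\rangle\ge\frac12(1+\lambda)\|\mu\|^2$ and $\|\mathbb Eu\|\le C(1+\lambda)\|\mu\|$.*

The ungated step has mean $(1+\lambda)\mu$. Gating therefore loses at most half of the mean descent, in every dimension and at every signal-to-noise ratio.

**Theorem 4.5** (No noise floor). *Under Assumptions 1 and 4, for every $\beta\in(0,1)$ and $\eta\le c\delta^2/L$, AGAM-SGD satisfies*

$$\mathcal G_T\le C\Big(\frac{\delta\Delta}{\eta T}+\frac{L\eta\sigma^2}{\delta}\Big).$$

*In particular, $\eta=\min\{c\delta^2/L,\ \delta\sqrt{\Delta/(L\sigma^2T)}\}$ gives*

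$$\mathcal G_T\le C\Big(\sigma\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta}{\delta T}\Big).$$

Both statements are proved in Appendix B. The leading term is that of SGD and ungated heavy ball, with no logarithmic factor.

### 4.4 Limits of the Convergence Result

**Proposition 4.6.** *In each case below there is a smooth convex $f\ge0$ on $\mathbb R$ on which, from a suitable initial point, $f(\theta_t)\to\infty$ with probability at least $1/2$ for every constant $\eta\in(0,\eta_0]$.*

*(a) AGAM-Adam with additive $\mathcal N(0,\sigma^2)$ noise, for any $\beta\ge7/8$, any $\sigma,\epsilon>0$, and $\beta_2$ sufficiently close to one.*

*(b) AGAM-SGD with any $\beta\in(0,1)$ and a suitable symmetric, bounded, i.i.d. additive noise.*

The two optimizers differ in how the buffer is scaled. When noise dominates, a fresh gradient is typically shorter than the heavy-ball buffer but longer than Adam's averaged buffer. Closing the gate in AGAM-Adam thus gives extra weight to exactly those samples that oppose the momentum.

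## 5 Conclusion

The noise floor in the analysis of AGAM is real, and we have determined its order for both optimizers. It disappears for AGAM-SGD under Gaussian noise, whereas AGAM-Adam can still diverge. We have not optimized the constants, and those in the lower bounds are small. We do not claim that the step-size ranges are maximal. AGAM-Lion, decoupled weight decay, and a matching lower bound for AGAM-Adam with $\beta<1/2$ remain untreated.

## A Proofs of the Stationarity Bounds

For a random sequence $Z$, write $\|Z\|_T^2=\sum_{t\le T}\mathbb E\|Z_t\|^2$. Put $S=\|F\|_T^2$, $U=\|u\|_T^2$ and $V=T\bar\sigma^2$. All second moments are finite by induction on $t$. Smoothness gives $\|F_1\|^2\le2L\Delta$ and

$$\sum_{t\le T}\mathbb E\langle F_t,u_t\rangle\le\frac\Delta\eta+\frac{L\eta}2U.\tag{5}$$

Adding $g$ to $w$ cannot increase its angle with $g$. Hence, for nonzero $g$ and $w$, the heavy-ball gate satisfies

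$$\gamma=\tfrac12\big(1+\cos(g,g+w)\big)\ \ge\ \tfrac12\big(1+\cos(g,w)\big).\tag{6}$$

This lower bound on $\gamma$ also holds when $g+w=0$, since the right side is then zero.

### A.1 Proof of Theorem 4.1(a)

Let $a_t=\delta m_{t-1}-F_t$ and $y_t=F_t+\beta a_t$. On each tensor,

$$u_t-\xi_t=(1-\gamma_t)F_t+\gamma_ty_t/\delta.\tag{7}$$

Set $A=\|a\|_T^2$ and $B=\delta\Delta/\eta$. With sums over $t\le T$ and all tensors, define

$$X=\sum\mathbb E(1-\gamma_t)\|F_t\|^2,\qquad Y=\sum\mathbb E\gamma_t\|F_t\|^2,\qquad P=\sum\mathbb E\gamma_t\|y_t\|^2 .$$

Thus $S=X+Y$.

**Descent.** Insert (7) into (5). Using $\mathbb E\langle F_t,\xi_t\rangle=0$ and $2\langle F_t,y_t\rangle=\|F_t\|^2+\|y_t\|^2-\beta^2\|a_t\|^2$, we get

$$2\delta X+Y+P\le2B+\beta^2A+\delta L\eta U.\tag{8}$$

Convexity of the squared norm in (7) gives $U\le2V+2X+2P/\delta^2$. Since $L\eta\le\delta^2/4$,

$$L\eta U\le2L\eta V+\tfrac12(\delta X+P).\tag{9}$$

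**Tracking.** We have $a_1=-F_1$ and $a_{t+1}=\beta a_t+\delta\xi_t-(F_{t+1}-F_t)$. Unrolling splits $a_t$ into a noise part, an initial part and a drift part. The noise increments are orthogonal, and Minkowski's inequality bounds the drift. Therefore

$$A\le3\Big(\frac{\delta^2V+\|F_1\|^2}{1-\beta^2}+\frac{L^2\eta^2U}{\delta^2}\Big)\le\frac{3}{1+\beta}\Big(\delta V+\frac B2\Big)+\frac34L\eta U.\tag{10}$$

Substitute (10) into (8), use $\frac34\beta^2+\delta\le1$, and apply (9). This gives

$$\delta X+Y+\tfrac12P\le W:=3B+\Big(\frac{3\beta^2\delta}{1+\beta}+2L\eta\Big)V.\tag{11}$$

Hence $\delta S\le W$, which proves (2).

**Using the cosine.** Fix a step and a tensor. Let $w=\beta m_{t-1}$ and $\pi=\langle F_t,w/\|w\|\rangle^+$, with $\pi=0$ if $w=0$. The squared distance from $F_t$ to the ray $\mathbb R_+w$ is $\|F_t\|^2-\pi^2$. That ray contains $F_t+a_t$, so

$$\|F_t\|^2\le\|a_t\|^2+\pi^2 .$$

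By (6), $\langle g_t,w/\|w\|\rangle\le\gamma_t\|g_t\|$. Unbiasedness then gives $\pi\le\mathbb E_{t-1}[\gamma_t\|g_t\|]$, and so

$$\pi^2\le\|F_t\|\,\pi\le\mathbb E_{t-1}\big[\gamma_t\|F_t\|^2+\gamma_t\|F_t\|\|\xi_t\|\big].$$

Summing and applying Cauchy–Schwarz, with $\gamma_t^2\le\gamma_t$, yields

$$S\le A+Y+\sqrt{YV}.\tag{12}$$

By (9)–(11),

$$A+Y\le\frac32B+\Big(\frac{3\delta}{1+\beta}+\frac32L\eta\Big)V+W=\frac92B+\Big(\frac{3(1+\beta^2)}{1+\beta}\delta+\frac72L\eta\Big)V\le5B+4\delta V.$$

Also $Y\le W\le3B+\frac32\delta V$, because $3\beta^2/(1+\beta)\le3\beta/2$ and $2L\eta/\delta\le\delta/2$. Inserting both estimates into (12) proves (3). □

### A.2 Proof of Theorem 4.1(b)

Polarization in the inner product defined by $H_t$ gives

$$2\langle F_t,u_t\rangle\ge h_-\|F_t\|^2+\|u_t\|^2/h_+-h_+\|d_t-F_t\|^2.\tag{13}$$

Write $\hat m_t=\sum_{s\le t}\omega_{t,s}g_s$, where $\omega_{t,s}=\beta^{t-s}/\sum_{l<t}\beta^l$. Then $\hat m_t-F_t=n_t+\ell_t$, with

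$$n_t=\sum_{s\le t}\omega_{t,s}\xi_s,\qquad \ell_t=-\sum_{i=2}^t\Big(\sum_{s<i}\omega_{t,s}\Big)(F_i-F_{i-1}).$$

Since $\omega_{t,s}\le1/(t-s+1)$ and $\sum_{k\ge1}k^{-2}<1.65$, we have $\|n\|_T^2\le1.65V$. Since $\sum_{s<i}\omega_{t,s}\le\beta^{t-i+1}$, we have $\|\ell\|_T\le\beta L\eta\sqrt U/\delta$. Convexity on each tensor gives

$$\|d_t-F_t\|^2\le\|\xi_t\|^2+\|n_t+\ell_t\|^2\le\|\xi_t\|^2+\tfrac43\|n_t\|^2+4\|\ell_t\|^2 .$$

Combining these estimates with (5) and (13),

$$h_-S\le\frac{2\Delta}\eta+3.2\,h_+V+\frac{U}{h_+}\Big(L\eta h_++\frac{4\beta^2(L\eta h_+)^2}{\delta^2}-1\Big).$$

The last bracket is at most $\delta/2+\beta^2-1\le0$. □

## B Proof of Fixed-Batch Convergence

We use the following known facts. Log-concavity is preserved by affine maps and independent sums, and a nonconstant log-concave vector has a log-concave density on its affine hull. If $Z$ is log-concave and not almost surely zero, then

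$$\|Z\|_{L^{30}}\le C\|Z\|_{L^2},\qquad \mathbb P\big(\|Z\|\le r\|Z\|_{L^2}\big)\le Cr\quad(r>0)\tag{14}$$

(Borell, 1974; Latała, 1999). Neither estimate requires centering. Integrating the second gives

$$\mathbb E\|Z\|^{-9/10}\le C\|Z\|_{L^2}^{-9/10}.\tag{15}$$

### B.1 Proof of Lemma 4.4

The claim is immediate if $j=0$ or $g\equiv0$. Otherwise $g$ and $w$ are independent and almost surely nonzero. Work in the unconditional basis, oriented so that every $\mu_i\ge0$. Both $\xi=g-\mu$ and $w-\lambda\mu$ are log-concave and unconditional in this basis.

**The signs are biased toward the mean.** Fix $i$ and write $g_i=\varepsilon|g_i|$ and $w_i=\varepsilon'|w_i|$, with sign $+1$ at zero. Let $\mathcal H$ be generated by $|g_i|$, $|w_i|$ and all other coordinates of $g$ and $w$.

The affine hull of an unconditional law is a coordinate subspace. So either $\xi_i\equiv0$, or, given the other coordinates, $\xi_i$ has an even density that is nonincreasing on $[0,\infty)$. Since $\big||g_i|-\mu_i\big|\le|g_i|+\mu_i$, it follows that $\mathbb E[\varepsilon\mid\mathcal H]\ge0$. Likewise $\mathbb E[\varepsilon'\mid\mathcal H]\ge0$.

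The gate depends only on $\|g\|$, $\|w\|$ and $\langle g,w\rangle$. It therefore equals an $\mathcal H$-measurable value $\gamma_\pm$ when $\varepsilon\varepsilon'=\pm1$, and

$$u_i=\varepsilon\Big(|g_i|+|w_i|\frac{\gamma_+-\gamma_-}2\Big)+\varepsilon'|w_i|\frac{\gamma_++\gamma_-}2.\tag{16}$$

Because both signs have nonnegative conditional mean, $\mathcal H$-measurable bounds on their coefficients give bounds on $\mathbb Eu_i$.

**A reflection inequality.** We claim that

$$|w_i|(\gamma_--\gamma_+)\le|g_i|.\tag{17}$$

This is clear if $|w_i|\le|g_i|$. Otherwise let $M_\pm>0$ be the two values of $\|g+w\|$, and let $K=\|g\|^2-\|w\|^2$. The two cosines are

$$s_\pm=\frac{K+M_\pm^2}{2\|g\|M_\pm}.$$

From $s_-\le1$ we get $K\le2\|g\|M_-$. Moreover $0\le M_+-M_-\le2|g_i|$ and $M_+\ge|w_i|$. Hence

$$s_--s_+=\frac{M_+-M_-}{2\|g\|}\Big(\frac K{M_+M_-}-1\Big)\le\frac{M_+-M_-}{M_+}\le\frac{2|g_i|}{|w_i|},$$

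which is (17).

**Lower bound.** By (17), the coefficient of $\varepsilon$ in (16) is at least $|g_i|/2$. By (6),

$$\gamma_++\gamma_-\ge1+\frac{\sum_{k\ne i}g_kw_k}{\|g\|\|w\|}.$$

Using the independence of $g$ and $w$, we obtain

$$\mathbb Eu_i\ge\frac{1+\lambda}2\mu_i+\frac12\sum_{k\ne i}\mathbb E\frac{g_k}{\|g\|}\;\mathbb E\frac{w_iw_k}{\|w\|}.$$

The first factor in each summand is nonnegative by the sign bias. For the second, fix $\iota>0$ and let $q(w)=w_iw_k/r$, where $r^2=\|w\|^2+\iota$. Then

$$\partial_i\partial_kq=\frac{r^2-w_i^2-w_k^2}{r^3}+\frac{3w_i^2w_k^2}{r^5}\ge0.$$

Condition on the remaining coordinates of $w$, on $x=|w_i-\lambda\mu_i|$ and on $y=|w_k-\lambda\mu_k|$. The four sign choices are equally likely. As $q$ is odd in each of $w_i$ and $w_k$, the sum of its four values equals the integral of $\partial_i\partial_kq$ over

$$[x-\lambda\mu_i,\,x+\lambda\mu_i]\times[y-\lambda\mu_k,\,y+\lambda\mu_k].$$

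So $\mathbb Eq(w)\ge0$, and dominated convergence allows $\iota\to0$. We conclude that $\mathbb Eu_i\ge\frac12(1+\lambda)\mu_i$ for every $i$, which gives the first claim.

**Upper bound.** Equation (16) also gives $\mathbb Eu_i\le(1+\lambda)\mu_i+\frac12\mathbb E|w_i|\,\mathbb E\varepsilon$. Here $\mathbb E|w_i|\le\lambda(\mu_i+\|\xi_i\|_{L^2})$, and symmetry gives $\mathbb E\varepsilon\le\mathbb P(|\xi_i|\le\mu_i)$. By (14), their product is at most $C\lambda\mu_i$. Thus $0\le\mathbb Eu_i\le C(1+\lambda)\mu_i$. □

### B.2 Continuity of the Mean Update

For full parameter vectors $g$ and $m$, let $u(g,m)$ equal $(1-\gamma)g+\gamma m$ on each tensor, where $\gamma=\frac12(1+\cos(g,m))$.

**Lemma B.1.** *Let $g^0,\dots,g^j$ be i.i.d. and log-concave on each tensor. Put $\tilde g=g^0$ and $\tilde m=\sum_{l=0}^j\beta^lg^l$. Let $g,m$ be any square-integrable vectors on the same probability space, and set*

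$$R=\|\tilde m\|_{L^2},\qquad D=\delta^{-1}\|g-\tilde g\|_{L^2}+\|m-\tilde m\|_{L^2}.$$

*Then $\|\mathbb Eu(g,m)-\mathbb Eu(\tilde g,\tilde m)\|\le C(D+R^{2/5}D^{3/5})$.*

*Proof.* First consider one tensor. The difference of the updates is

$$(1-\gamma)(g-\tilde g)+\gamma(m-\tilde m)+(\gamma-\tilde\gamma)(\tilde m-\tilde g).$$

The first two terms contribute at most $D$. The third vanishes if $\tilde g\equiv0$. Otherwise, the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ and the bound $|\gamma-\tilde\gamma|\le1$ give

$$|\gamma-\tilde\gamma|\le\Big(\frac{\|g-\tilde g\|}{\|\tilde g\|}\Big)^{3/5}+\Big(\frac{\|m-\tilde m\|}{\|\tilde m\|}\Big)^{3/5}.$$

This remains true if $g$ or $m$ is zero, since the right side is then at least one. Note that $\delta R\le\|\tilde g\|_{L^2}\le R$. Hölder's inequality with exponents $30$, $10/3$ and $3/2$, together with (14) and (15), yields

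$$\mathbb E\big[|\gamma-\tilde\gamma|\,\|\tilde m-\tilde g\|\big]\le CR\Big[\Big(\frac{\|g-\tilde g\|_{L^2}}{\delta R}\Big)^{3/5}+\Big(\frac{\|m-\tilde m\|_{L^2}}{R}\Big)^{3/5}\Big]\le CR^{2/5}D^{3/5}.$$

For several tensors, square these bounds and sum them. Hölder's and Minkowski's inequalities give $\sum_kR_k^{4/5}D_k^{6/5}\le R^{4/5}D^{6/5}$ and $\sum_kD_k^2\le D^2$. □

### B.3 Proof of Theorem 4.5

Take $c\le1/e$ and define

$$x=\frac{L\eta}{\delta^2},\qquad \tau=\Big\lceil\frac{\log(1/x)}{\delta}\Big\rceil,\qquad \rho=x\delta\tau,\qquad Q=\frac{\sqrt S}\delta+\sigma\sqrt{\frac T\delta}.$$

Then $\beta^\tau\le x\le\rho\le x(1+\log(1/x))\le1$, and hence $\rho^{6/5}\le Cx$. Splitting into gradient and noise parts gives $\|g\|_T,\|m\|_T\le Q$. Therefore $\|u\|_T\le2Q$.

**Freezing the parameters.** For $t=i+j$, put $\tilde g_s=G(\theta_i,\zeta_s)$ for $i\le s\le t$, and $\tilde m=\sum_{s=i}^t\beta^{t-s}\tilde g_s$. Define

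$$h_{i,j}=\mathbb E_{i-1}u(\tilde g_t,\tilde m),\qquad b_{i,j}=\mathbb E_{i-1}u_t-h_{i,j}.$$

Lemma 4.4, applied conditionally to each tensor, gives

$$\langle F_i,h_{i,j}\rangle\ge\frac{1-\beta^{j+1}}{2\delta}\|F_i\|^2,\qquad \|h_{i,j}\|\le\frac C\delta\|F_i\|.\tag{18}$$

Assumption 4 implies $\mathbb E_{i-1}\|g_s-\tilde g_s\|^2\le L^2\,\mathbb E_{i-1}\|\theta_s-\theta_i\|^2$. Also

$$m_t-\tilde m=\beta^{j+1}m_{i-1}+\sum_{s=i}^t\beta^{t-s}(g_s-\tilde g_s).$$

Lemma B.1 thus gives $\|b_{i,j}\|\le C(D_{i,j}+R_i^{2/5}D_{i,j}^{3/5})$, where

$$R_i=\frac{\|F_i\|}\delta+\frac\sigma{\sqrt\delta},\qquad D_{i,j}=\beta^{j+1}\|m_{i-1}\|+\frac{2L\eta}\delta\sum_{l=i}^{i+j-1}\big(\mathbb E_{i-1}\|u_l\|^2\big)^{1/2}.$$

For $j\le\tau$, Minkowski's inequality gives $(\sum_{i\le T-j}\mathbb ED_{i,j}^2)^{1/2}\le(\beta^j+4\rho)Q$. Since $\|R\|_T\le Q$, Hölder's inequality yields

$$\Big(\sum_{i\le T-j}\mathbb E\|b_{i,j}\|^2\Big)^{1/2}\le C(\beta^{3j/5}+\rho^{3/5})Q.\tag{19}$$

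Let $s(t)=\max\{1,t-\tau\}$ and $\bar F_t=F_{s(t)}$. Then

$$\|F-\bar F\|_T\le L\eta\tau\|u\|_T\le2\delta\rho Q.\tag{20}$$

We split the left side of (5) into $I_1=\sum_t\mathbb E\langle\bar F_t,u_t\rangle$ and $I_2=\sum_t\mathbb E\langle F_t-\bar F_t,u_t\rangle$.

**The delayed gradient.** Let $\bar b_t,\bar D_t,\bar R_t$ be the quantities above at $(i,j)=(s(t),t-s(t))$. Either $j=\tau$ or $m_{i-1}=m_0=0$, so $\|\bar D\|_T\le5\rho Q$. By (20), $\|\bar R\|_T\le3Q$. Hence $\|\bar b\|_T\le C\rho^{3/5}Q$.

In (18), the factor $1-\beta^{j+1}$ is at least $1/2$ when $t>\tau$, and equals $1-\beta^t$ when $t\le\tau$. The total loss from the terms $\beta^t$ is at most $\|F_1\|^2/(2\delta^2)\le L\Delta/\delta^2\le\Delta/\eta$. Therefore

$$I_1\ge\frac{\|\bar F\|_T^2}{4\delta}-\frac\Delta\eta-C\rho^{3/5}Q\|\bar F\|_T.\tag{21}$$

**The gradient increments.** Each $F_i-F_{i-1}$ is determined before $g_i$ is drawn. Telescoping and conditioning give

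$$I_2=\sum_{j=0}^{\tau-1}\sum_{i=2}^{T-j}\mathbb E\langle F_i-F_{i-1},\,h_{i,j}+b_{i,j}\rangle.$$

Apply Cauchy–Schwarz with (18) and (19), and use $\sum_j\beta^{3j/5}\le5/(3\delta)$. This gives

$$|I_2|\le CL\eta Q\Big(\frac{\tau\sqrt S}\delta+\frac Q\delta+\tau\rho^{3/5}Q\Big)=C\big(\rho Q\sqrt S+\delta xQ^2+\delta\rho^{8/5}Q^2\big).\tag{22}$$

**Conclusion.** Put $q=\delta Q$. Multiplying (5) by $\delta$ and using (21) and (22), we get

$$\tfrac14\|\bar F\|_T^2\le\frac{2\delta\Delta}\eta+C\rho^{3/5}q\|\bar F\|_T+C\rho q\sqrt S+C(x+\rho^{8/5})q^2.$$

By (20), $S\le2\|\bar F\|_T^2+8\rho^2q^2$. Young's inequality absorbs the two cross terms and leaves

$$S\le\frac{C\delta\Delta}\eta+C(x+\rho^{6/5})q^2\le\frac{C\delta\Delta}\eta+Cx\,(S+\delta\sigma^2T).$$

Choose $c$ so that $Cx\le1/2$. Since $x\delta=L\eta/\delta$, the theorem follows. □

## C Nonconvergence Constructions

### C.1 From Mean Ascent to Divergence

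**Lemma C.1.** *Feed either optimizer an i.i.d. stream $g_t$ with mean $\mu\ne0$. Suppose that $\limsup_T T^{-1}\sum_{t\le T}\langle\mu,u_t\rangle<0$ almost surely. Then there are a convex $L$-smooth $f\ge0$, with all gradients in the segment $[0,\mu]$, and an initial point such that the following holds under the additive noise $g_t-\mu$. With probability at least $1/2$, every nonincreasing schedule in $(0,\eta_0]$ has $F_t=\mu$ for all $t$, and every constant schedule has $f(\theta_t)\to\infty$.*

*Proof.* Let $f(\theta)=\phi(\langle\mu,\theta\rangle)$, where $\phi(0)=0$ and $\phi'(y)=\min\{1,Ly^+/\|\mu\|^2\}$. Its gradient equals $\mu$ on the half-space $\langle\mu,\theta\rangle\ge\|\mu\|^2/L$.

For the i.i.d. stream, $Z=\sup_{T\ge0}\sum_{t\le T}\langle\mu,u_t\rangle$ is almost surely finite. Choose $z_0$ with $\mathbb P(Z\le z_0)\ge1/2$, and start from $\langle\mu,\theta_1\rangle=\|\mu\|^2/L+\eta_0z_0$. Summation by parts gives $\sum_{t\le T}\eta_t\langle\mu,u_t\rangle\le\eta_0Z$. On $\{Z\le z_0\}$, induction shows that the iterates stay in the half-space and receive exactly the i.i.d. stream. For a constant step, the hypothesis then gives $\langle\mu,\theta_t\rangle\to\infty$. □

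To verify the hypothesis, define

$$\psi(x,z)=\begin{cases}z,&xz>0,\\ x,&xz<0,\\ \max\{x,z\},&xz=0.\end{cases}$$

For a scalar stream $x_t$, AGAM-SGD has $u_t\le\psi(x_t,m_t)$ and AGAM-Adam has $d_t\le\psi(x_t,\hat m_t)$. The function $\psi$ is upper semicontinuous.

Extend the stream to negative times to obtain stationary versions of the moments. Let $Y'_t$ collect the sample and the actual moments, and let $Y_t$ be its stationary version. Then $\mathbb E\|Y_t'-Y_t\|$ decays geometrically, so $Y_t'-Y_t\to0$ almost surely. Every upper semicontinuous $\Psi$ of at most linear growth therefore satisfies

$$\limsup_T\frac1T\sum_{t\le T}\Psi(Y_t')\le\mathbb E\Psi(Y_0)\quad\text{almost surely}.\tag{23}$$

To see this, apply the ergodic theorem to $\sup_{\|y-Y_t\|\le\iota}\Psi(y)$ and let $\iota\downarrow0$. Below, variables without a time index are stationary.

### C.2 Proof of Theorem 4.2(a)

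Set $p=\sqrt\delta/8$, $q=p\delta$ and $\mu=\beta\delta/200$. Let $x$ equal $M$ with probability $p$, $-1$ with probability $q$, and $-\mu$ otherwise. Choose $M>0$ so that $\mathbb Ex=\mu$. Then

$$pM\le q+2\mu\le0.135\,\delta,\qquad \mathbb Ex^2\le\frac{(pM)^2}p+q+\mu^2\le\frac{\delta^{3/2}}3.\tag{24}$$

Write $m=x+w$, where $w$ is independent of $x$ and distributed as $\beta m$. Checking the signs of $x$ and $w$ gives

$$\psi(x,m)\le x+\mu+w^+\mathbf 1\{x\ne-\mu\}-w^-\mathbf 1\{x<0\}.$$

Since $\mathbb Ew^+=\mathbb Ew^-+\beta\mu/\delta$, $q\le p\le1/8$ and $\delta\le8p$,

$$\mathbb E\psi(x,m)\le2\mu+\frac{2p\mu}\delta-(1-2p-q)\,\mathbb Ew^-\le0.09\,\beta p-\frac58\beta\,\mathbb Em^-.\tag{25}$$

Let $E$ be the event that the value $-1$ occurs at some lag $0\le j\le1/(2\delta)$. There are at least $1/(2\delta)$ such lags, so $\mathbb P(E)\ge1-e^{-p/2}\ge0.48p$.

Condition on the smallest such lag being $j$. The positive part of every other sample then has mean at most $pM/(1-q)$. Also $\beta^j\ge1-j\delta\ge1/2$. Hence

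$$\mathbb E[m\mid E]\le-\frac12+\frac{pM}{(1-q)\delta}\le-0.34.$$

It follows that $\mathbb Em^-\ge0.16p$, and (25) gives $\mathbb E\psi(x,m)\le-0.01\beta p<0$.

By (24), $\mu^2/\operatorname{Var}x\ge c\beta^2\sqrt\delta$. Rescale the stream to have variance $\sigma^2$, which leaves the gates unchanged, and apply (23) and Lemma C.1. □

### C.3 Proof of Theorem 4.2(b)

**A scalar stream.** Let $x_t=-1+\frac3{2p}B_t$ with independent $B_t\sim\operatorname{Bernoulli}(p)$, so that $\mathbb Ex=1/2$. Let $z=\delta\sum_{j\ge0}\beta^jx_{-j}$. We show that, for every $\beta\ge1/2$, one of the choices $p\in\{1/2,10^{-6}\}$ gives

$$\mathbb E\psi(x,z)\le-1/8.\tag{26}$$

If $\delta\le10^{-3}$, take $p=1/2$. Then $x\in\{-1,2\}$ and

$$\psi(x,z)\le\tfrac12\mathbf 1\{x=2\}-\mathbf 1\{x=-1\}+3\,|z-\tfrac12|.$$

As $\operatorname{Var}z=\frac94\delta/(1+\beta)$, the expectation is at most $-\frac14+\frac92\sqrt{\delta/(1+\beta)}<-\frac18$.

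If $10^{-3}<\delta\le1/2$, take $p=10^{-6}$. On $\{B_0=1\}$ we have $z>0$ and $\psi=z$. This event contributes

$$p\Big(\frac32\beta+\frac{3\delta}{2p}-1\Big)\le\frac34+\frac p2 .$$

On $\{B_0=0\}$ we have $\psi\le-1+\sqrt{z+1}$. Subadditivity of the square root gives

$$\mathbb E\sqrt{z+1}\le\sum_{j\ge0}p\sqrt{\frac{3\delta\beta^j}{2p}}\le\sqrt{\frac{6p}\delta}<0.08.$$

Thus $\mathbb E\psi\le\frac34+\frac p2-(1-p)+0.08<-\frac18$. In both cases $|x|\le M:=1.5\cdot10^6$.

**Two tensors.** The first tensor has $n$ coordinates, each receiving $ax_t$. The second has $n'$ coordinates, each receiving the constant $b$. We choose

$$a=\frac{\sigma}{M\sqrt n},\qquad b=(\kappa-1)\epsilon,\qquad n'=\Big\lfloor\frac{\kappa\sigma^2}{64M^2b^2}\Big\rfloor.$$

The variance is at most $\sigma^2$, and the mean is $\mu=(\frac a2\mathbf 1,\,b\mathbf 1)$. If $\epsilon^2\le\sigma^2/(64M^2\kappa)$, then $n'\ge1$ and

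$$\|\mu\|^2\ge n'b^2\ge\frac{\kappa\sigma^2}{128M^2}.$$

Take $n$ large enough that $a(M+1)\le b$ and $aM^2\le\epsilon/16$. On the objective of Lemma C.1, every stochastic gradient coordinate is then at most $b$ in absolute value, at every point. Assumption 3 follows with the stated $h_\pm$.

Under the i.i.d. stream, $H_t$ acts on the first tensor as a scalar $h_t$ with $|\epsilon h_t-1|\le aM/\epsilon$. The gate is thus that of the scalar stream. If $d_t$ denotes the mixture for the scalar stream, then $|d_t|\le M$ and

$$\epsilon\langle\mu,u_t\rangle=\frac{na^2}2\epsilon h_td_t+\frac{n'b^2}\kappa\le\frac{\sigma^2}{2M^2}\Big(d_t+\frac1{16}+\frac1{32}\Big).$$

By (23) and (26), the time averages have a negative upper limit. Lemma C.1 completes the proof. □

### C.4 Proof of Proposition 4.6

**(a) Gaussian noise.** Let $x_t\sim\mathcal N(\mu,\sigma^2)$, let $z$ be its stationary moving average, and put $h(\mu)=\mathbb E\psi(x,z)$. Almost surely,

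$$\psi(x,z)=\frac{x+z}2+\frac{z-x}2\operatorname{sign}(x)\operatorname{sign}(z).$$

Symmetry gives $h(0)=0$. At $\mu=0$, the pair $(x,z)$ is Gaussian with standard deviations $\sigma$ and $\omega\sigma$, where $\omega^2=\delta/(1+\beta)$. Its correlation is $\sqrt{1-\beta^2}$.

Shifting both variables by $\mu>0$ preserves $z-x$ and changes the signs only on the strips $-\mu<x<0$ and $-\mu<z<0$. Their intersection contributes $o(\mu)$. With $p_x,p_z$ the marginal densities,

$$\begin{aligned}h'(0)&=1+p_x(0)\,\mathbb E\big[|z|\mid x=0\big]-p_z(0)\,\mathbb E\big[|x|\mid z=0\big]\\&=1+\frac\beta\pi\Big(\omega-\frac1\omega\Big)=1-\frac{2\beta^2}{\pi\sqrt{1-\beta^2}}.\end{aligned}$$

This is negative for $\beta\ge7/8$. Fix a small $\mu>0$ with $h(\mu)<0$. As $\beta_2\to1$, the stationary second moment $v$ tends to $\mu^2+\sigma^2$ in $L^2$. By dominated convergence,

$$\mathbb E\frac{\psi(x,z)}{\epsilon+\sqrt v}\longrightarrow\frac{h(\mu)}{\epsilon+\sqrt{\mu^2+\sigma^2}}<0.$$

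Apply (23) to $\Psi=\psi(x,z)/(\epsilon+\sqrt{|v|})$, and then apply Lemma C.1.

**(b) Symmetric noise.** Let $p=\delta/4$, $a=\beta^n/\delta$ and $\mu=\beta a$, with $n$ large enough that $a<\beta$. Let $\xi_t$ have a fair sign and magnitude $1$, $\beta$ or $a$, with probabilities $p$, $p$ and $1-2p$. Then $x_t=\mu+\xi_t$ has the sign of $\xi_t$.

Write $m=m^0+\mu/\delta$, where $m^0=\sum_{j\ge0}\beta^j\xi_{-j}$. The law of $m^0$ is symmetric and has no atoms. Indeed, if $y\ge0$ were an atom of maximal mass, the recursion for $m^0$ would make $(y+1)/\beta$ another one, giving infinitely many.

The centered update $\psi(\xi_0,m^0)$ has mean zero. The shift changes the gate only on $E=\{-\mu/\delta<m^0<0\}$, where the change equals $\operatorname{sign}\xi_0$. Hence

$$\mathbb E\psi(x,m)\le\frac\mu\delta+\mathbb E\big[(m^0-\xi_0)\operatorname{sign}\xi_0;\,E\big]\le\frac{2\mu}\delta-\frac12\,\mathbb E\big[|\xi_0|;\,|m^0|<\mu/\delta\big].$$

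Suppose that $(\xi_0,\xi_{-1})=\pm(\beta,-1)$ and that the $n$ samples before these have magnitude $a$. This event has probability $\frac12p^2(1-2p)^n$. On it, the two newest terms of $m^0$ cancel, so

$$|m^0|\le\frac{\beta^2(a+\beta^n)}\delta=\frac{(1-\delta^2)\mu}\delta<\frac\mu\delta.$$

Therefore

$$\mathbb E\psi(x,m)\le\frac{2\beta^{n+1}}{\delta^2}-\frac{\beta p^2}4(1-2p)^n.$$

Since $1-2p>\beta$, this is negative for large $n$. Equation (23) and Lemma C.1 finish the proof. □
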